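# A Short Convergence Proof for SDDP in Robust Portfolio Optimization with Spectral Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the convergence theorem of Tsang, Sit and Wong for stochastic dual dynamic programming (SDDP) in their distributionally robust portfolio model. As in their theorem, returns are stagewise independent and take finitely many positive values. The proof passes a single number from each stage to the preceding one. It shows that, for every sequence of forward paths, the lower bounds converge to the optimal value and all accumulation points of the first-stage solutions are optimal. Random sampling, with path probabilities bounded away from zero, is needed only to handle ties at unvisited nodes. We also derive a corrected form of their semi-analytical solution without a minimax theorem. That result assumes nonsingular covariance matrices, a nonconstant square-integrable spectrum, value functions continued linearly to negative wealth and, for more than one period, a sign condition that cannot be dropped.

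## 1 Introduction

The SDDP method of Pereira and Pinto [11] approximates the recourse functions of a multi-stage program by cuts generated along sampled paths. A distributionally robust version appears in [12]. Tsang, Sit and Wong [15] adapted the method to portfolio selection with worst-case spectral risk measures under correlation uncertainty. Their principal results are the almost sure convergence of the method under finite scenarios [15, Theorem 3] and a semi-analytical solution under unrestricted support [15, Theorem 2].

Their convergence analysis builds on Girardeau, Leclère and Philpott [3] and Guigues [4], the works closest to the present one. In that approach, one first proves Lipschitz bounds for the recourse functions and their approximations. Convergence is then passed from the children of a node to the node itself. Each step of this induction treats the iterations that miss the node by a law of large numbers. Later analyses count points at which the approximation is already accurate; see [7], [2] and, for distributionally robust problems, [16]. Recently, Leclère [8] gave a potential-function argument based on an identity for expected costs under the sampled law. These works address much wider classes of dynamics, and the later ones provide rates, which we do not pursue.

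The portfolio model allows a shorter route because it is positively homogeneous. It is classical that its value functions are linear in wealth (see, for example, [14]). Moreover, [15, Lemma 5 and Corollary 1] observes that the cuts have zero intercept and that the scenarios of a stage share one multiplier, and uses this to save computation. We reprove these facts and make them the basis of the convergence proof.

This paper makes two contributions. First, we prove the convergence theorem in full. Each stage turns out to run Kelley's cutting-plane method [5] on the unit simplex, with its cuts multiplied by a scalar from the next stage. One chain of inequalities, (7) below, then carries the whole induction, which involves neither the scenario tree nor probability. A single elementary probability estimate afterwards covers unvisited nodes under arbitrary tie-breaking. Second, we obtain the semi-analytical solution from the Cauchy–Schwarz inequality. Its printed statement needs corrections, and we prove the corrected statement under the assumptions listed in Theorem 2. No result of [15] is used in any proof.

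Section 2 formulates the problem, and Sect. 3 treats the semi-analytical solution. The algorithm is described in Sect. 4 and its convergence is established in Sect. 5. Section 6 gives two examples on the hypotheses, and Sect. 7 concludes. Theorems are numbered as in [15], and the proofs are collected in Appendix A.

## 2 Multi-stage Portfolio Problem Formulation

There are $n$ assets and $T$ periods, with stagewise independent price ratio vectors $r_1,\dots,r_T$. The initial wealth is 1 and short selling is excluded. An investor with wealth $W\ge0$ therefore chooses a portfolio in $W\Delta$, where $\Delta=\{u\ge0:\mathbf 1^\top u=1\}$.

**Definition 1** Let $\phi:[0,1)\to[0,\infty)$ be non-decreasing with integral 1. The spectral risk of a loss $Z$ with quantile function $q_Z$ is $\rho_\phi(Z)=\int_0^1\phi(\tau)q_Z(\tau)\,d\tau$.

Let $R_t(Z)$ be the supremum of the period-$t$ spectral risk of $Z$ over a set $\mathcal P_t$ of laws of $r_t$. It satisfies $R_t(cZ)=cR_t(Z)$ for $c\ge0$. As in [15], the nested risk of the terminal loss is minimized through the dynamic equations

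$$
Q_T(x,r)=-r^\top x,\qquad Q_t(x,r)=\min_{y\in(r^\top x)\Delta}\mathcal Q_{t+1}(y)\quad(t<T),\qquad \mathcal Q_t(x)=R_t\big(Q_t(x,r_t)\big). \tag{1}
$$

The optimal value is $z^*=\min_\Delta\mathcal Q_1$. Two settings are considered.

*Discrete setting.* The vector $r_t$ takes values $r_t^1,\dots,r_t^N$ with positive entries, and $\mathcal P_t$ is a nonempty compact set of probability vectors. This includes the moment-constrained sets of [15, (10)].

*Moment setting.* All periods use the same $\phi\in L^2$. The set $\mathcal P_t$ consists of all laws on $\mathbb R^n$ with mean $\mu$ and covariance matrix in a nonempty compact convex set $\mathcal S$ of positive semidefinite matrices. In [15], $\mathcal S$ is given by fixed variances and entrywise bounds on the correlations.

**Remark 1** In the moment setting, wealth can be negative, and then no portfolio is feasible. Hypothesis (c) of [15, Theorem 2] assumes feasibility, which cannot hold for every return in $\mathbb R^n$. The recursion displayed in [15, Remark 4] uses one linear expression for all wealth levels. We adopt this convention explicitly and read the middle equation of (1) as $Q_t(x,r)=(r^\top x)\min_\Delta\mathcal Q_{t+1}$ when $r^\top x<0$. The discrete setting needs no convention.

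Define the one-period quantities

$$
F_t(x)=R_t(-r_t^\top x),\qquad a_t=-\min_\Delta F_t,\qquad v_t=a_{t+1}\cdots a_T,\qquad v_T=1.
$$

The function $F_t$ is positively homogeneous. In the discrete setting it is continuous, since changing every loss by at most $\varepsilon$ changes every quantile by at most $\varepsilon$. There we also have $a_t>0$, because returns are positive. In the moment setting, continuity follows from Theorem 1.

**Lemma 1** *If $a_2,\dots,a_T\ge0$, then $\mathcal Q_t=v_tF_t$ on $\mathbb R^n_+$ and $\min_\Delta\mathcal Q_t=-v_{t-1}$ for $t=1,\dots,T$.*

## 3 Semi-analytical Solution

This section concerns the moment setting, where we write $F$ and $a$ for $F_t$ and $a_t$. It is not needed for the convergence theorem. Put

$$
\kappa=\|\phi-1\|_2=\sqrt{\|\phi\|_2^2-1},\qquad s(x)=\max_{\Sigma\in\mathcal S}\sqrt{x^\top\Sigma x}.
$$

For a single covariance matrix, the next formula is due to Li [9]. For completeness we include a proof, which combines a known Cauchy–Schwarz argument (see [10]) with the projection idea of [13].

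**Theorem 1** *In the moment setting, $F(x)=-\mu^\top x+\kappa s(x)$ for all $x\in\mathbb R^n$.*

For positive definite $\Sigma$, write $|y|_\Sigma=\sqrt{y^\top\Sigma^{-1}y}$ and define

$$
A(\Sigma,m)=\min\{\gamma\in\mathbb R:\ |m-\gamma\mathbf 1|_\Sigma\le\kappa\}, \tag{2}
$$

with value $+\infty$ if there is no such $\gamma$. When it is finite, solving the quadratic gives

$$
A(\Sigma,m)=\frac{m^\top\Sigma^{-1}\mathbf 1-\sqrt{(m^\top\Sigma^{-1}\mathbf 1)^2-\mathbf 1^\top\Sigma^{-1}\mathbf 1\,(m^\top\Sigma^{-1}m-\kappa^2)}}{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.
$$

Let $\lambda\ge0$ be any optimal multiplier of the constraint $u\ge0$ in $\min_\Delta F$, that is,

$$
F(x)-\lambda^\top x\ge-a\quad\text{whenever }\mathbf 1^\top x=1. \tag{3}
$$

Such a multiplier exists by Slater's condition.

**Theorem 2** *Consider the moment setting with the convention of Remark 1. Suppose that $\kappa>0$ and that every matrix in $\mathcal S$ is positive definite. Let $\hat A=\inf_{\Sigma\in\mathcal S}A(\Sigma,\mu+\lambda)$.*

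(a) *The infimum is attained and $\hat A=a$. For every minimizer $\Sigma^*$, the unique minimizer of $F$ on $\Delta$ is*

$$
x^*=\frac{(\Sigma^*)^{-1}(\mu+\lambda-\hat A\mathbf 1)}{\mathbf 1^\top(\Sigma^*)^{-1}(\mu+\lambda-\hat A\mathbf 1)}.
$$

(b) *If $T=1$ or $\hat A\ge0$, then $z^*=-\hat A^{\,T}$ and $x^*$ is an optimal first-stage portfolio.*

(c) *If $T\ge2$, $\hat A<0$ and $\mu$ has positive entries, then $z^*\ne-\hat A^{\,T}$.*

**Remark 2** Part (a) holds for every multiplier. The constants $\hat A_t^*$ of [15] therefore all equal $\hat A$, and (b) is the conclusion of [15, Theorem 2]. The conditions on $\kappa$ and $\mathcal S$ are implicit in the formulas there. Besides Remark 1, we have made three corrections.

- The term $\kappa$ under the square root in the printed definition of $A$ should be $\kappa^2$.
- The multiplier is taken after the constant factor $v_t$ has been removed from the stage objective.
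- Hypotheses (a) and (b) of [15] are replaced by the sign condition. According to [15, Remark 4], hypothesis (a) is meant to exclude $\hat A<0$, but Example 1 shows that it does not.

For positive mean price ratios, part (c) shows that (b) covers every case in which the value formula is true.

## 4 The Numerical Algorithm

Sections 4 and 5 concern the discrete setting.

### 4.1 Worst-Case Weights

Given losses $Z\in\mathbb R^N$ and a probability vector $p$, divide $[0,1)$ into consecutive intervals $I_i$ of lengths $p_i$, arranged in increasing order of $Z_i$. Tied losses may be taken in any order. The spectral risk is then $w^\top Z$, where $w_i=\int_{I_i}\phi$.

This risk is continuous in $p$, so some $p\in\mathcal P_t$ maximizes it. We call the corresponding probability vector $w$ *worst-case weights* for $Z$. The next lemma is a form of the Hardy–Littlewood rearrangement inequality.

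**Lemma 2** *Worst-case weights $w$ for $Z$ satisfy $w^\top Y\le R_t(Y)$ for all $Y\in\mathbb R^N$, with equality at $Y=Z$.*

### 4.2 The SDDP Method

We describe Algorithm 1 of [15], run without its stopping test. It starts from $\widehat{\mathcal Q}_t^0\equiv-\infty$. A node at time $t$ is a history $\nu=(i_1,\dots,i_t)$ of scenario indices.

At the start of iteration $k$, the current approximations assign to each node at time $t<T$ a decision

$$
x_\nu^k\in\operatorname*{arg\,min}_{x\in W_\nu^k\Delta}\widehat{\mathcal Q}_{t+1}^{k-1}(x).
$$

The wealth $W_\nu^k$ is 1 at the root. Elsewhere it is the inner product of $r_t^{i_t}$ with the parent's decision. All wealths are thus positive and bounded uniformly in $k$. Ties may be broken by any measurable rule depending on the node and on earlier iterations. For $k=1$, any feasible decisions are allowed.

The *forward pass* selects a path and computes the decisions along it only. These are the trial points $\bar x_0^k,\dots,\bar x_{T-1}^k$.

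The *backward pass* runs through $t=T,\dots,1$. Put $W^i=(r_t^i)^\top\bar x_{t-1}^k$. For $t=T$, set $Z_i=-W^i$ and $\pi_i=1$. For $t<T$, set $Z_i=\min_{W^i\Delta}\widehat{\mathcal Q}_{t+1}^k$ and let $\pi_i$ be an optimal multiplier of the budget constraint, so that $-\pi_i$ is a subgradient of this minimum as a function of $W^i$. With worst-case weights $w$ for $Z$, form

$$
\ell_t^k(x)=\sum_{i=1}^Nw_i\big[Z_i-\pi_i(r_t^i)^\top(x-\bar x_{t-1}^k)\big],\qquad
\widehat{\mathcal Q}_t^k=\max\{\widehat{\mathcal Q}_t^{k-1},\ell_t^k\}. \tag{4}
$$

The iteration ends by computing $\underline z^k=\min_\Delta\widehat{\mathcal Q}_1^k$. The solution of this first-stage problem is the next root decision $\bar x_0^{k+1}$.

## 5 Convergence Property

### 5.1 Recourse Functions and Cuts

The algorithm's estimates of the constants $v_t$ are

$$
v_T^k=1,\qquad v_t^k=-\min_\Delta\widehat{\mathcal Q}_{t+1}^k\quad(0\le t<T,\ k\ge1).
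$$

They are non-increasing in $k$. The next lemma shows that a cut at stage $t$ is a supporting linear function of $F_t$ multiplied by $v_t^k$.

**Lemma 3** *For $1\le t\le T$ and $k\ge1$, we have $\ell_t^k(x)=v_t^k\,(g_t^k)^\top x$, where $-g_t^k$ is a convex combination of $r_t^1,\dots,r_t^N$ and $(g_t^k)^\top\bar x_{t-1}^k=F_t(\bar x_{t-1}^k)$. Moreover, $\widehat{\mathcal Q}_t^k\le\mathcal Q_t$ on $\mathbb R_+^n$, and hence $v_{t-1}^k\ge v_{t-1}$.*

### 5.2 Convergence Analysis

Only part (a) of the theorem below uses an assumption on the paths.

**Assumption 1** There is $\delta>0$ such that, conditionally on everything determined before the $k$th path is drawn, each path has probability at least $\delta$.

The algorithm of [15] samples uniformly, so $\delta=N^{-T}$. Independent sampling with any fixed positive probabilities also qualifies.

**Theorem 3** *Consider the algorithm of Sect. 4.2 in the discrete setting.*

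(a) *Under Assumption 1, almost surely, for $t=1,\dots,T$ and every node $\nu$ at time $t-1$,*

$$
\lim_{k\to\infty}\big[\mathcal Q_t(x_\nu^k)-\widehat{\mathcal Q}_t^k(x_\nu^k)\big]=0.
$$

(b) *For every sequence of paths, $\underline z^k\to z^*$ and every accumulation point of $(\bar x_0^k)$ is an optimal first-stage portfolio.*

(c) *For every sequence of paths, the limit in (a) holds with $\bar x_{t-1}^k$ in place of $x_\nu^k$. It holds at every node if, in each iteration, the nodes of a stage use the same proportions $x_\nu^k/W_\nu^k$.*

**Remark 3** Parts (a) and (b) contain [15, Theorem 3], whose additional case $t=T+1$ reads $0=0$. The feasible solutions "at time $t-1$ and iteration $k$" in that theorem are understood, as in [3, 4], to be the decisions of iteration $k$ at all nodes, visited or not. Example 2 shows that (a) is false for arbitrary feasible points. It also shows that (a) can fail if uniform sampling is replaced by positive probabilities that decay with $k$.

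## 6 Examples

Both examples use $n=T=2$ and $\rho_\phi=\mathrm{CVaR}_{1/2}$, for which $\kappa=1$.

**Example 1 (the sign condition).** In the moment setting, let $\mu=(1,4)^\top$ and $\mathcal S=\{\Sigma\}$ with $\Sigma=\begin{pmatrix}5&10\\10&25\end{pmatrix}$. For all $x$,

$$
F(x)=-x_1-4x_2+\sqrt{x_1^2+(2x_1+5x_2)^2}\ \ge\ x_1+x_2,
$$

with equality at $(0,1)^\top$. Hence $\hat A=a=-1$, and $\lambda=0$ is a multiplier. Since $\mu^\top\Sigma^{-1}\mu=1=\kappa^2$, hypotheses (a) and (b) of [15, Theorem 2] hold. The value formula gives $-1$, whereas the proof of Theorem 2(c) gives $z^*>1$.

**Example 2 (ties).** In both periods, take the scenarios $(2,2)^\top$ and $(3,1)^\top$ with $\mathcal P_t=\{(\frac12,\frac12)\}$. Then $F_t(x)=\max\{-2x_1-2x_2,\,-3x_1-x_2\}$. As long as all trial points hold only the first asset,

$$
\widehat{\mathcal Q}_2^k(x)=-2(x_1+x_2),\qquad \widehat{\mathcal Q}_1^k(x)=-4(x_1+x_2).
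$$

All feasible decisions are then tied, so the algorithm may choose the first asset forever. In that case the point $(0,3)^\top$, which is feasible at the second node of time 1, keeps the gap $\mathcal Q_2-\widehat{\mathcal Q}_2^k=3$.

Now let the tie-breaking rule choose $(0,3)^\top$ at that node and the first asset elsewhere. If iteration $k$ visits the node with probability $2^{-k-1}$, then with probability at least $\frac12$ it is never visited, and the limit in Theorem 3(a) fails.

## 7 Conclusion

In the discrete portfolio model of [15], SDDP consists of $T$ cutting-plane methods on the simplex, linked by scalars. Its convergence follows from one compactness argument, and the convergence of the lower bound does not depend on sampling. The proof relies on positive homogeneity and on the fact that only wealth is carried between periods. Models without these features, such as those with transaction costs, still call for the general analyses cited in Sect. 1.

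## Appendix A. Proofs

Sections A.1–A.4 form the complete proof of the convergence theorem. Sections A.5 and A.6 treat the semi-analytical solution.

### A.1 Proof of Lemma 1

Suppose that $Q_t(x,r)=-v_t\,r^\top x$, as is true for $t=T$. Since $v_t\ge0$, homogeneity gives $\mathcal Q_t=v_tF_t$. The minimum of this function over $W\Delta$ is $-v_ta_tW=-v_{t-1}W$ for $W\ge0$. If $t>1$, it follows that $Q_{t-1}(x,r)=-v_{t-1}r^\top x$, and the induction continues. ∎

### A.2 Proof of Lemma 2

Equality at $Z$ holds by construction. Let $p$ be the probability vector that defines $w$, and let $q_Y$ be the quantile function of $Y$ under $p$. After adding a constant, we may assume $Y\ge0$.

For $y\ge0$, the union of the intervals $I_i$ with $Y_i>y$ has the same length as $\{q_Y>y\}$. The latter set is an interval ending at 1, and $\phi$ is non-decreasing. Therefore

$$
\sum_{i:\,Y_i>y}w_i\le\int_{\{q_Y>y\}}\phi .
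$$

Integrating over $y\ge0$ gives $w^\top Y\le\int_0^1\phi\,q_Y\le R_t(Y)$. ∎

### A.3 Proof of Lemma 3

We use backward induction on $t$, for all $k$ at once. In the backward pass at stage $t$,

$$
Z_i=-v_t^kW^i,\qquad \pi_i=v_t^k,\qquad v_t^k\ge v_t>0. \tag{5}
$$

For $t=T$ this holds by definition. For $t<T$, the induction hypothesis gives $v_t^k\ge v_t$ and shows that $\widehat{\mathcal Q}_{t+1}^k$ is a maximum of linear functions. Its minimum over $W\Delta$ is therefore $-v_t^kW$, whose only subgradient at $W^i>0$ is $-v_t^k$.

Substituting (5) into (4) gives $\ell_t^k(x)=v_t^kg^\top x$ with $g=-\sum_iw_ir_t^i$. By Lemma 2 and homogeneity, $g^\top x\le F_t(x)$, with equality at $\bar x_{t-1}^k$. For $x\ge0$ we have $g^\top x\le0$, so

$$
\ell_t^k(x)\le v_t\,g^\top x\le v_tF_t(x)=\mathcal Q_t(x).
$$

Taking the maximum over cuts gives $\widehat{\mathcal Q}_t^k\le\mathcal Q_t$. Minimizing over $\Delta$ gives $v_{t-1}^k\ge v_{t-1}$. ∎

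### A.4 Proof of Theorem 3

*Part (b).* For a given $t$, write $u^k=\bar x_{t-1}^k/\mathbf 1^\top\bar x_{t-1}^k$. By homogeneity, $u^k$ minimizes $\widehat{\mathcal Q}_t^{k-1}$ on $\Delta$, whichever path was selected. We show for $t=T,\dots,1$ that

$$
F_t(u^k)\to-a_t\qquad\text{and}\qquad v_{t-1}^k\to v_{t-1}. \tag{6}
$$

We may assume $v_t^k\to v_t$, which is trivial for $t=T$. For $1\le j<k$, Lemma 3 gives

$$
-v_{t-1}\ \ge\ -v_{t-1}^{k-1}\ =\ \widehat{\mathcal Q}_t^{k-1}(u^k)\ \ge\ \ell_t^j(u^k)\ =\ v_t^j\big[F_t(u^j)+(g_t^j)^\top(u^k-u^j)\big]. \tag{7}
$$

Let $u$ be any accumulation point of $(u^k)$, and let $j<k$ run through consecutive indices of a subsequence converging to $u$. The vectors $g_t^j$ are bounded, so the right-hand side tends to

$$
v_tF_t(u)\ge-v_ta_t=-v_{t-1}.
$$

Every term of (7) thus tends to $-v_{t-1}$ along the subsequence. Hence $F_t(u)=-a_t$, and the monotone sequence $(v_{t-1}^k)$ converges to $v_{t-1}$. Since $\Delta$ is compact and $u$ was arbitrary, (6) follows. By Lemma 1, the case $t=1$ is (b).

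*Part (c).* For a node $\nu$ at time $t-1$, put $e_\nu^k=F_t(x_\nu^k/W_\nu^k)+a_t\ge0$. For $k\ge2$, the inequalities $\widehat{\mathcal Q}_t^{k-1}\le\widehat{\mathcal Q}_t^k\le\mathcal Q_t$ give

$$
0\le\mathcal Q_t(x_\nu^k)-\widehat{\mathcal Q}_t^k(x_\nu^k)\le W_\nu^k\big[v_te_\nu^k+v_{t-1}^{k-1}-v_{t-1}\big]. \tag{8}
$$

At the visited node, and at any node with the same proportions, $e_\nu^k=F_t(u^k)+a_t$. The wealths are bounded, so (6) and (8) prove (c).

*Part (a).* By (6) and (8), it suffices to show that $e_\nu^k\to0$ almost surely for each of the finitely many nodes. Fix $\nu$ and $\varepsilon>0$. Let $B_k=\{e_\nu^k>\varepsilon\}$, and let $E_k$ be the event that path $k$ visits $\nu$. By (6), only finitely many of the events $B_k\cap E_k$ occur in any run.

We use the classical first-entrance argument of the Feller–Chung lemma (see [1]). For $k\ge m$, let $D_k$ be the event that $B_k$ is the first of $B_m,B_{m+1},\dots$ to occur. These events are disjoint, and $D_k$ is determined before path $k$ is drawn. Assumption 1 gives

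$$
\delta\,\mathbb P\Big(\bigcup_{k\ge m}B_k\Big)\le\sum_{k\ge m}\mathbb P(D_k\cap E_k)\le\mathbb P\Big(\bigcup_{k\ge m}(B_k\cap E_k)\Big)\longrightarrow0\quad(m\to\infty).
$$

So almost surely only finitely many $B_k$ occur. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. ∎

### A.5 Proof of Theorem 1

Let $L=-r^\top x$, where $r$ has any admissible law. By the Cauchy–Schwarz inequality,

$$
|\rho_\phi(L)-\mathbb EL|=\Big|\int_0^1(\phi-1)(q_L-\mathbb EL)\Big|\le\kappa\sqrt{\operatorname{Var}L}\le\kappa s(x).
$$

This proves the upper bound, and also the theorem when $\kappa s(x)=0$.

Otherwise, let $\Sigma$ attain $s(x)$ and put $d=\Sigma x/s(x)$. The matrix $\Sigma-dd^\top$ annihilates $x$, and it is positive semidefinite by Cauchy–Schwarz. Take independent $U$, uniform on $(0,1)$, and $G\sim N(0,\Sigma-dd^\top)$. Set

$$
\eta=(\phi(U)-1)/\kappa,\qquad r=\mu-\eta d+G.
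$$

Then $r$ has mean $\mu$ and covariance $\Sigma$, and $L=-\mu^\top x+s(x)\eta$ almost surely. Since $\phi$ is non-decreasing, $\rho_\phi(\eta)=\int_0^1\phi(\phi-1)/\kappa=\kappa$. The upper bound is therefore attained. ∎

### A.6 Proof of Theorem 2

*Part (a).* Let $u$ minimize $F$ on $\Delta$. Put $m=\mu+\lambda$ and $b=m-a\mathbf 1$, and consider the convex function $h(x)=\kappa s(x)-b^\top x$. By (3) and homogeneity, $h\ge0$ on the open half-space $\{\mathbf 1^\top x>0\}$. Also $h(u)=-\lambda^\top u\le0$. Thus $h(u)=0$, and $u$ is a local, hence global, minimizer of $h$:

$$
b^\top x\le\kappa s(x)\quad\text{for all }x\in\mathbb R^n,\qquad b^\top u=\kappa s(u)>0. \tag{9}
$$

If $\Sigma\in\mathcal S$ and $|m-\gamma\mathbf 1|_\Sigma\le\kappa$, Cauchy–Schwarz gives

$$
\kappa s(u)+a-\gamma=(m-\gamma\mathbf 1)^\top u\le|m-\gamma\mathbf 1|_\Sigma\sqrt{u^\top\Sigma u}\le\kappa s(u). \tag{10}
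$$

Hence $A(\Sigma,m)\ge a$ for every $\Sigma\in\mathcal S$.

For attainment, we choose a least favourable matrix as in [6]. Let $\Sigma$ minimize $b^\top\Sigma^{-1}b$ over $\mathcal S$, and put $y=\Sigma^{-1}b$. The derivative of this objective towards any $\Sigma'\in\mathcal S$ is $-y^\top(\Sigma'-\Sigma)y$, which must be non-negative. Thus $s(y)=\sqrt{y^\top\Sigma y}=|b|_\Sigma$. By (9),

$$
|b|_\Sigma^2=b^\top y\le\kappa|b|_\Sigma .
$$

So $\gamma=a$ is admissible in (2), and $\hat A=a$ is attained.

For any minimizer $\Sigma^*$, the chain (10) holds with $\gamma=a$ and is therefore a chain of equalities. Equality in Cauchy–Schwarz makes $(\Sigma^*)^{-1}b$ a positive multiple of $u$. Normalizing gives $u=x^*$, which also proves uniqueness.

*Part (b).* This follows from (a) and Lemma 1.

*Part (c).* Put $c=\min_{x\in\Delta}F(-x)$. On $\Delta$ we have $F(-x)-F(x)=2\mu^\top x>0$, so $c>-a=|a|$. Now $Q_{T-1}(x,r)=|a|\,r^\top x$, and hence $\mathcal Q_{T-1}(x)=|a|F(-x)$. Each remaining minimization multiplies the coefficient of wealth by $c$. Therefore $z^*=|a|c^{T-1}>|a|^T\ge-a^T$. ∎

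## References

1. Chow, Y.S., Teicher, H.: Probability Theory: Independence, Interchangeability, Martingales, 3rd edn. Springer, New York (1997)
2. Forcier, M., Leclère, V.: Trajectory following dynamic programming algorithms without finite support assumptions. J. Convex Anal. **30**(3), 951–999 (2023)
3. Girardeau, P., Leclère, V., Philpott, A.B.: On the convergence of decomposition methods for multistage stochastic convex programs. Math. Oper. Res. **40**(1), 130–145 (2015)
4. Guigues, V.: Convergence analysis of sampling-based decomposition methods for risk-averse multistage stochastic convex programs. SIAM J. Optim. **26**(4), 2468–2494 (2016)
5. Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Ind. Appl. Math. **8**(4), 703–712 (1960)
6. Kim, S.-J., Boyd, S.: A minimax theorem with applications to machine learning, signal processing, and finance. SIAM J. Optim. **19**(3), 1344–1367 (2008)
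7. Lan, G.: Complexity of stochastic dual dynamic programming. Math. Program. **191**, 717–754 (2022)
8. Leclère, V.: SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713 (2026)
9. Li, J.Y.M.: Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization. Oper. Res. **66**(6), 1533–1541 (2018)
10. Liu, F., Cai, J., Lemieux, C., Wang, R.: Convex risk functionals: representation and applications. Insur. Math. Econ. **90**, 66–79 (2020)
11. Pereira, M.V., Pinto, L.M.: Multi-stage stochastic optimization applied to energy planning. Math. Program. **52**, 359–375 (1991)
12. Philpott, A.B., de Matos, V.L., Kapelevich, L.: Distributionally robust SDDP. Comput. Manag. Sci. **15**, 431–454 (2018)
13. Popescu, I.: Robust mean-covariance solutions for stochastic optimization. Oper. Res. **55**(1), 98–112 (2007)
14. Shapiro, A.: On a time consistency concept in risk averse multistage stochastic programming. Oper. Res. Lett. **37**(3), 143–147 (2009)
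15. Tsang, M.Y., Sit, T., Wong, H.Y.: Robust portfolio optimization with respect to spectral risk measures under correlation uncertainty. Appl. Math. Optim. (2022). doi:10.1007/s00245-022-09856-1
16. Zhang, S., Sun, X.A.: On distributionally robust multistage convex optimization: new algorithms and complexity analysis. arXiv:2010.06759 (2020)
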